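# Distributed Learning of Non-Convex Linear Models Can Require Sending the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much communication a non-convex linear model needs. The model is regression over the unit ball with the truncated absolute loss and standard Gaussian covariates. We assume that the true loss has two-sided quadratic growth with condition number $O(\log mn)$, and that $m$ machines each hold $n\ge d\ge C\log mn$ points of dimension $d$. Empirical risk minimization learns this model at the usual rate on one machine. Yet with $B$ bits of communication and any number of rounds, the minimax squared error is $d/(n+\min\{B/d,mn\})$ up to logarithms. Forwarding raw data points attains this rate. For condition number $O(\kappa)$, the lower bound weakens by at most a factor $(mn)^{10/\kappa}$. The guarantee of the optimal weighted average (OWA) therefore cannot be extended to all models whose local estimators have sub-Gaussian upper tails, even by an interactive algorithm.

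**Keywords:** distributed machine learning · linear models · communication lower bounds

## 1 Introduction

A learner with $n$ data points typically estimates a $d$-dimensional linear model with squared error $d/n$. If $m$ machines each hold $n$ points, we would like them to reach $d/mn$ while exchanging only a few parameter vectors. For smooth losses and large enough $n$, approximate Newton steps achieve this [11].

Izbicki and Shelton [10] proposed that much less is needed. Their OWA estimator optimizes over the span of the locally trained models. Its analysis uses neither convexity nor derivatives. It assumes a sub-Gaussian tail (SGT) condition on the local estimators and quadratic growth (QG) conditions on the true loss. They read the result as a general principle: a linear model that can be learned on one machine can be learned at the optimal rate on many, with $O(md)$ bits.

Their proof, however, also uses SGT at small deviations, where it asserts that a local estimator is unusually accurate with substantial probability. Gaussian estimators do not have this property (Remark 1). It is natural to ask whether the principle survives when SGT is only an upper tail bound. One might hope to save it with a better merge procedure, longer messages, or more rounds.

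We show that none of these is enough. Our example has the fixed loss $\min\{|y-x^Tw|,1\}$ and covariates $x\sim\mathcal N(0,I)$. Suppose $n\ge d\ge C\log mn$ and the QG condition number is $O(\log mn)$. Then the following hold in the worst case, up to logarithmic factors.

1. No protocol with $O(nd)$ bits improves on a single machine.
2. The centralized rate needs $mnd$ bits, the size of the whole dataset, once $m$ exceeds a polylogarithmic threshold.
3. At every budget in between, it is optimal to forward raw data points.
4. For $m\le d/2$, the span of the transmitted local models contains nothing better than the single machine rate. This holds for every local training rule whose output is sent with logarithmic precision.

For any $\eta>0$, the same statements hold with a constant condition number $O(1/\eta)$, up to a factor $(mn)^{\eta}$.

Section 2 defines the model and the protocols. Section 3 constructs the hard distributions. Section 4 states the lower bound and the matching upper bound, and Section 5 compares them with earlier work. The appendices contain all proofs.

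## 2 Problem Setting

Let $\mathcal W$ be the unit ball of $\mathbb R^d$, and let
$$\ell(y,u)=\min\{|y-u|,1\},\qquad \mathcal L^*(w)=\mathbb E\,\ell(y,x^Tw),\qquad w^*=\arg\min_{w\in\mathcal W}\mathcal L^*(w).$$
As in [10], the model need not be correctly specified. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

**Definition 1.** For $\kappa\ge1$, the class $\mathcal P_\kappa$ consists of the distributions of $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and
$$\alpha\|w-w^*\|^2\le \mathcal L^*(w)-\mathcal L^*(w^*)\le K\kappa\|w-w^*\|^2\qquad\text{for all }w\in\mathcal W. \tag{1}$$
Here $\alpha$ and $K$ are absolute constants fixed in the proof of Lemma 2.

The inequalities (1) are the lower and upper QG conditions of [10], with condition number $O(\kappa)$. The true loss is also 1-Lipschitz. The empirical risk minimizer (ERM) performs well throughout this class.

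**Lemma 1.** *For every distribution in $\mathcal P_\kappa$, every $n$, and every $t\ge1$, an ERM $\hat w$ on $n$ points satisfies*
$$\Pr\big[\|\hat w-w^*\|\le C\sqrt{dt/n}\,\big]\ge1-e^{-t}. \tag{2}$$

*Remark 1.* Inequality (2) is the SGT condition for $t\ge1$. The proof of the main lemma of [10] applies it with $t/m$ in place of $t$, to show that one of the $m$ local models is already within $O(\sqrt{dt/mn})$ of $w^*$. If $\hat w-w^*\sim\mathcal N(0,I/n)$, the left side of (2) is $O(t^{d/2})$ as $t\to0$. So (2) fails for small $t$ whenever $d\ge3$. We do not contradict statements that assume (2) for all $t>0$. We show that the small values of $t$ cannot be dropped from the assumption.

Each of $m$ machines holds $n$ i.i.d. points, and we write $N=mn$. Machine 1 is the master. It holds $n_0\le N$ further points, which play the role of OWA's second-round dataset. Throughout, we assume
$$n\ge d\ge C\log N,\qquad d\ge2, \tag{3}$$
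for a sufficiently large $C$.

A *$B$-bit protocol* writes at most $B$ bits on a blackboard that all machines can read. The bits written so far determine who writes next. The next bit may depend on the blackboard, the writer's data, and random coins. The final contents are the *transcript* $\pi$. The master computes its estimate from $\pi$ and its own data. Neither computation nor the number of rounds is limited.

Our bounds depend on the effective sample size
$$n_{\rm eff}=n+n_0+\min\{B/d,\;N\}.$$

## 3 The Hard Distributions

Our true losses consist of a bowl centered at the origin and a small well near a hidden point $rv$. The well is deep enough to contain $w^*$ and wide enough to satisfy (1). Its location is encoded only in rapid oscillations of the density of $y$.

### 3.1 Warmup: A Periodic Loss

Suppose that, given $x$, the response $y\in[0,2\pi)$ has density proportional to $1+\varepsilon\cos(y-\omega x^Tv)$. The loss $-\cos(y-\omega x^Tw/r)$ then has expectation
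$$-\tfrac{\varepsilon}{2}\exp\big(-\tfrac12\omega^2\|w/r-v\|^2\big).$$
This is a well at $rv$. We will see that $\omega^2\asymp\log N$ is enough to hide it.

The example has three defects. The loss depends on $r$. The true loss is flat away from the well. Finally, the well has width only $r/\omega$, which would force a condition number of order $\log N$. Section 3.2 removes the first two defects, and Section 3.3 removes the third.

### 3.2 The Truncated Absolute Loss

Fix $\kappa\in[1,\log N]$ and a small $\varepsilon>0$. Set
$$\omega^2=9e^9\log N,\qquad k=\Big\lceil\frac{\log N}{\kappa}\Big\rceil,\qquad \gamma=\frac{\omega^2}{2k},\qquad b=\frac{250K_18^k\omega^2}{\varepsilon},\qquad r=\frac{c_2}{16^k\,b}. \tag{4}$$
The absolute constants $K_1\ge1$ and $c_2\le1$ are chosen in Appendix B. Note that $8\le\gamma\le C\kappa$.

We use the Fejér density and its characteristic function,
$$\varphi(s)=\frac{1-\cos bs}{\pi bs^2},\qquad \hat\varphi(\xi)=(1-|\xi|/b)_+ .$$
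The *null distribution* $P_0$ of a point $z=(x,\sigma,y)$ is as follows. Draw a label $\sigma$ uniformly from $\{-1,0,1,\star\}$. If $\sigma=\star$, draw $y\sim\mathcal N(0,1)$. Otherwise let $y-\sigma$ have density $\varphi$. Draw $x\sim\mathcal N(0,I)$ independently. We let the machines see $\sigma$, which can only help them.

The label $\star$ creates the bowl. The clusters at $\pm1$ sit on the concave kinks of the loss. They cancel the large curvature that the cluster at $0$ receives from the convex kink.

The signal is placed in the cluster at $0$. For $0\le j<k$, let $\omega_j=\sqrt{2\gamma(k+j)}\in[\omega,\sqrt2\,\omega]$, and define
$$f_v^j(z)=\mathbf 1\{\sigma=0\}\cos\big(\omega_j(y/r-x^Tv)\big),\qquad A_j=\frac1{8\pi}\int\frac{2(1-\cos\xi)}{\xi^2}\,\hat\varphi(\xi-\omega_j/r)\,d\xi. \tag{5}$$
Perturbing the density by $f^j_v$ produces a nearly Gaussian well of depth about $A_j$.

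### 3.3 Widening the Well

We build one wide well as a signed combination of $k$ narrow ones. Define coefficients $\beta_j$ by expanding
$$F(s)=\sum_{j<k}\Big(1-\frac jk\Big)^2\binom{k+j-1}{j}e^{-\gamma ks}(1-e^{-\gamma s})^j=\sum_{j<k}\beta_je^{-\omega_j^2s/2}. \tag{6}$$
This is a negative binomial average, as in the classical Baskakov approximation operators. The function $F(\|u\|^2)$ has curvature $O(\gamma)$, although all its frequencies are at least $\omega$. The hard distributions are
$$dP_v=(1+\varepsilon f_v)\,dP_0,\qquad f_v=\sum_{j<k}a_jf_v^j,\qquad a_j=\frac{K_1r^2\beta_j}{\varepsilon A_j}. \tag{7}$$

**Lemma 2.** *Let $\varepsilon$ be at most a sufficiently small absolute constant. Then $\sum_j|a_j|\le1$ and $\mathbb E_0[f_v\mid x]=0$, so each $P_v$ is a probability distribution. If $\|v\|\le2$, the law of $(x,y)$ under $P_v$ belongs to $\mathcal P_\kappa$, and $\|w^*-rv\|\le r/20$.*

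## 4 Analysis

We first isolate the property of (7) that makes $v$ hard to communicate. We then show that this property limits what any transcript reveals, and deduce the error bounds.

### 4.1 The Extractor Condition

**Definition 2.** Let $\mu$ be a prior on $v$, and let the functions $f_v$ satisfy $|f_v|\le1$ and $\mathbb E_0f_v=0$. They form a *$(d,\tau)$-extractor* if every function $g$ with $0\le g\le e^d$ and $\mathbb E_\mu g\le1$ satisfies
$$P_0\big\{z:\ |\mathbb E_{v\sim\mu}\,g(v)f_v(z)|>\tau\big\}\le e^{-d}.$$

Informally, even $d$ nats of knowledge about $v$ almost never help to predict $f_v$ at a fresh point. Conditions of this kind come from the study of learning with bounded memory [8].

**Lemma 3.** *For $\mu=\mathcal N(0,I/d)$, the functions (7) form a $(d,N^{-9})$-extractor.*

The proof uses the sharp Hausdorff–Young inequality. Its constant gives a failure probability exponentially small in $d$ at a frequency of only $\omega\asymp\sqrt{\log N}$. This is why each useful data point costs $d$ bits.

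### 4.2 The Main Idea: $B$ Bits Are Worth $B/d$ Points

For a deterministic protocol, let $\Lambda(v,\pi)$ be the probability of the transcript $\pi$ under $P_v$, divided by its probability under $P_0$. Equivalently, $\Lambda$ is the posterior density of $v$ with respect to $\mu$.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge100$ bound the number of machines, the total number of points, and $B$. Suppose that $d\ge C_0\log M$, that $(f_v)$ is a $(d,M^{-3})$-extractor, and that each machine holds at most $\bar n$ points. Draw $v\sim\mu$, and draw the data i.i.d. from $(1+\varepsilon f_v)P_0$, where*
$$0<\varepsilon\le\tfrac12,\qquad \varepsilon^2(\bar n+B/d)\le c_0d .$$
*Then every deterministic $B$-bit protocol satisfies $\Pr[\Lambda(v,\pi)>e^{d/100}]\le2/M$.*

The ratio $\Lambda$ is a product of one factor per machine. If the transcript reveals $B_i$ nats about machine $i$, we bound its factor using only $O(B_i/d)$ of its points. We choose the subset of that size whose expected contribution is largest. The extractor condition shows that the remaining points are irrelevant, apart from a second subset of the same size. By maximality, the second subset contributes no more than the first.

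The transcript is thus controlled by $O(B/d)$ raw points, and no choice of so few points can single out $v$. The argument uses only the product structure of a transcript, so the number of rounds plays no role.

### 4.3 Bounding the Estimation Error

Our main result is the following.

**Theorem 5.** *Assume (3), let $1\le\kappa\le\log N$, and set*
$$\delta^2=\frac{c\,N^{-10/\kappa}}{\log^2N}\cdot\frac{d}{n_{\rm eff}} .$$

*(a) For every $B$-bit protocol with output $\hat w$, some distribution in $\mathcal P_\kappa$ gives $\|\hat w-w^*\|\ge\delta$ with probability at least $9/10$.*

*(b) For every $B$-bit protocol whose transcript determines a linear subspace $S$ of dimension at most $d/2$, some distribution in $\mathcal P_\kappa$ gives $\operatorname{dist}(w^*,S)\ge\delta$ with probability at least $9/10$.*

For $\kappa=\log N$, the factor $N^{-10/\kappa}$ is a constant. Part (a) is then tight up to $O(\log^3N)$.

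**Theorem 6.** *Assume (3). There is a one-round $B$-bit protocol, which only forwards rounded data points, such that for every $\kappa$ and every distribution in $\mathcal P_\kappa$,*
$$\|\hat w-w^*\|^2\le C\,\frac{d\log N}{n_{\rm eff}}$$
*with probability at least $9/10$.*

### 4.4 Consequences for OWA

**Corollary 7.** *Assume (3), and let $\kappa=\log N$.*

*(a) Let $n_0\le n$, $A\ge1$, and $m\ge CA\log^3N$. Suppose a protocol has squared error at most $A\kappa d/mn$ with probability at least $1/2$ throughout $\mathcal P_\kappa$. Then $B\ge c\,mnd/(A\log^3N)$.*

*(b) Let $m\le d/2$. Suppose each machine trains a vector on its $n$ points by any rule, and sends it with $p\ge1$ bits per coordinate. For some distribution in $\mathcal P_\kappa$, with probability at least $9/10$, every linear combination $w$ of the transmitted vectors satisfies*
$$\|w-w^*\|^2\ge \frac{c\,d}{pn\log^2N}.$$

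Part (a) concerns the rate in the estimation error theorem of [10], including its dependence on the condition number. Part (b) shows that even an unlimited second-round dataset cannot supply good weights.

The generalization bound $O(\sqrt{d/mn})$ of [10] does not extend either. By (1), every $\hat w\in\mathcal W$ has excess loss at least $\alpha\|\hat w-w^*\|^2$. Take $\kappa=\log N$, $n=d\ge m$, $n_0\le n$, and $B=O(md)$. Theorem 5 then gives excess loss at least $c/\log^2N$, whereas $\sqrt{d/mn}=m^{-1/2}$.

## 5 Other Lower Bounds

Zhang et al. [20] and Braverman et al. [3] prove communication lower bounds for mean estimation and regression. Their bounds are of order at most $md$, so they leave room for a method like OWA. Our bound at the centralized rate grows linearly in $n$, up to logarithms.

Shamir [14], Dagan and Shamir [5], and Dudeja and Hsu [6] prove lower bounds for finding hidden structure in i.i.d. data. The last two allow general interaction, and [6] covers some generalized linear models. They show that the cost can greatly exceed the size of the parameter. They do not study losses with two-sided quadratic growth. To our knowledge, no earlier result shows that raw data forwarding is optimal under that condition.

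For non-convex losses, Sharifnassab et al. [16] give nearly tight one-round bounds. Their losses are general functions of the parameter, and interaction is excluded. Alistarh and Korhonen [1] and Kane et al. [12] allow interaction, but assign the inputs to the machines adversarially. Our data are i.i.d., and the loss is one fixed function of the residual.

The closest techniques come from learning with bounded memory. Stopping when the posterior first becomes concentrated follows Raz [13], and Definition 2 adapts Garg, Raz, and Tal [8]. For parities observed with bias $\varepsilon$, Garg et al. [7] proved a memory bound of $\Omega(d^2/\varepsilon)$. Sherstov et al. [17] recently obtained the optimal $\Omega(d^2/\varepsilon^2)$, with a method that covers general concept classes. Theorem 4 has the same scale, and we claim no novelty for it in the parity problem. Those results concern a stream of samples. Here every machine keeps its data and may return to it arbitrarily often, so we give a direct proof.

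Hiding a direction in a periodic function of Gaussian covariates is a known source of hardness [15, 4, 18]. Our construction realizes such a signal with a fixed Lipschitz loss, while keeping the QG conditions and the ERM rate.

## 6 Conclusion

Sub-Gaussian upper tails and two-sided quadratic growth do not make a linear model cheap to learn in a distributed setting. For the truncated absolute loss with logarithmic condition number, under (3), no protocol improves on raw data forwarding by more than logarithmic factors.

Our hard distributions are misspecified, and the construction uses the kinks of the loss. The result therefore does not cover smooth or correctly specified models. We also do not know whether the factor $N^{-10/\kappa}$ is needed for bounded $\kappa$.

## Appendix A: The Upper Bounds

### Proof of Lemma 1

Let $\mathcal L_n$ be the average empirical loss. We allow $\hat w$ to minimize it up to an additive error $\eta\ge0$.

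The losses at $w$ and $w'$ differ by at most $|x^T(w-w')|$. So the increments of $\mathcal L_n-\mathcal L^*$ have sub-Gaussian norm at most $C\|w-w'\|/\sqrt n$. Dudley's inequality in its tail form [19, Theorem 8.1.6] gives, with probability at least $1-2e^{-u}$,
$$\sup_{w\in\mathcal W,\ \|w-w^*\|\le R}\big|(\mathcal L_n-\mathcal L^*)(w)-(\mathcal L_n-\mathcal L^*)(w^*)\big|\le CR\sqrt{(d+u)/n}.$$

Apply this with $R_j=2^jR_0$ and $u=t+j+2$ for all $j\ge1$. The total failure probability is at most $e^{-t}$. If all these bounds hold and $R_j/2<\|\hat w-w^*\|\le R_j$, then (1) gives
$$\alpha R_j^2/4\le CR_j\sqrt{(d+t+j+2)/n}+\eta .$$
This fails for every $j\ge1$ when $R_0^2=C'((d+t)/n+\eta)$ with $C'$ large. Hence, with probability at least $1-e^{-t}$,
$$\|\hat w-w^*\|^2\le C'\big((d+t)/n+\eta\big). \tag{8}$$
Take $\eta=0$ and use $d+t\le2dt$. ∎

### Proof of Theorem 6

Clip each coordinate of $(x,y)$ to $[-N^2,N^2]$ and round it to a multiple of $N^{-2}$. A point then takes $O(d\log N)$ bits. The machines forward as many points as the budget allows, in a fixed order. The master ends up with at least $c\,n_{\rm eff}/\log N$ points and computes their ERM.

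With probability at least $0.99$, all covariates have norm at most $N$. On this event, if $y$ was clipped, then the original and rounded losses both equal 1. Otherwise they differ by at most $(\sqrt d+1)/N^2\le1/N$, uniformly on $\mathcal W$. So (8) applies to the original points with $\eta=2/N$ and $t=3$. ∎

## Appendix B: Proofs of the Lower Bounds

### Proof of Lemma 2

Write $\mathcal L_0$ and $\mathcal L_v$ for the true losses under $P_0$ and $P_v$. Taking $\varepsilon$ small makes $b$ as large, and $r$ as small, as we need.

**The bowl.** We claim that there are absolute constants $c_1>0$ and $C_1\ge1$ such that, for all large $b$ and all $w\in\mathcal W$,
$$\mathcal L_0(w)-\mathcal L_0(0)\ge c_1\|w\|^2,\qquad \|\nabla^2\mathcal L_0(w)\|\le C_1. \tag{9}$$

Let $\zeta$ be standard normal. The label $\star$ contributes $\frac14\mathbb E\min\{\sqrt t\,|\zeta|,1\}$, where $t=1+\|w\|^2$. This is a smooth function of $t\in[1,2]$ with positive derivative, so it satisfies bounds of the form (9).

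The other labels contribute $\frac34\mathbb E\,\psi(x^Tw)$, where $\psi=\bar\ell*\varphi$ and $\bar\ell(u)=\frac13\sum_{\sigma=-1}^1\ell(\sigma,u)$. The function $\bar\ell$ equals $2/3$ on $[-1,1]$, equals 1 outside $[-2,2]$, and is linear in between. Thus $\psi$ is even and
$$\psi''(u)=\tfrac13\big[\varphi(u-1)+\varphi(u+1)-\varphi(u-2)-\varphi(u+2)\big].$$

Since $\varphi(s)\le3/b$ for $|s|\ge1/2$, we have $|\psi''|\le2/b$ on $[-\frac12,\frac12]$. For $u\ge0$ we also have $\psi'(u)\ge-\frac13\int_{u+1}^{u+2}\varphi\ge-1/b$. Together these give $\psi'(u)\ge-2u/b$ for all $u\ge0$. Hence $\mathbb E\,\psi(x^Tw)-\psi(0)\ge-\|w\|^2/b$, which proves the first part of (9).

The Hessian of $\mathbb E\,\psi(x^Tw)$ has norm at most $\mathbb E[|\psi''(a\zeta)|(1+\zeta^2)]$, where $a=\|w\|$. The region $|a\zeta|\le1/2$ contributes at most $4/b$. Since $\int|\psi''|\le4/3$, the rest is at most
$$\frac43\sup_{|u|\ge1/2}\frac{(1+u^2/a^2)e^{-u^2/2a^2}}{a}\le\frac83\sup_{t>0}\,t(1+t^2)e^{-t^2/2}.$$
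This proves (9). Set $K_1=100(2C_1+c_1)$.

**The coefficients.** We have $\omega_j/r>b$, so $\hat\varphi(\omega_j/r)=0$ and $\mathbb E_0[f^j_v\mid x]=0$.

The integrand in (5) is supported on $0<\xi\le2\omega_j/r$, and
$$\int(1-\cos\xi)\,\hat\varphi(\xi-\omega_j/r)\,d\xi=b-\cos(\omega_j/r)\,\frac{2(1-\cos b)}b\ge\frac b2 .$$
Therefore $A_j\ge br^2/(250\omega^2)$. By (6),
$$\sum_j|\beta_j|\le\sum_{j<k}\binom{k+j-1}j2^j\le8^k.$$
The choice of $b$ now gives $\sum_j|a_j|\le1$.

**The ideal well.** Let $\Xi_s$ be the pure birth process that starts at 0 and jumps from $j$ to $j+1$ at rate $\gamma(k+j)$. Its law is the negative binomial distribution in (6). So $F(s)=\mathbb E\,\chi(\Xi_s)$ with $\chi(j)=(1-j/k)_+^2$.

The generator $\mathcal A$ of this process satisfies
$$\mathcal A\chi(j)=-\gamma\,\frac{(k+j)(2k-2j-1)}{k^2}\,\mathbf 1\{j<k\},\qquad |\mathcal A^2\chi(j)|\le8\gamma^2\,\mathbf 1\{j<k\}.$$
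The expected time to reach $k$ is at most $1/\gamma$, so $\Pr[\Xi_s<k]\le1/(\gamma s)$. Since $F'=\mathbb E\,\mathcal A\chi(\Xi_s)$ and $F''=\mathbb E\,\mathcal A^2\chi(\Xi_s)$, we obtain
$$F(0)=1,\qquad F'(0)\le-\gamma,\qquad -2\gamma\le F'\le0,\qquad |F''(s)|\le8\gamma^2\min\{1,1/(\gamma s)\}.$$

Let $G(u)=F(\|u\|^2)$ and $s_0=1/(50\gamma)$. From $\nabla^2G=2F'I+4F''uu^T$ we get $\|\nabla^2G\|\le36\gamma$ everywhere. On $[0,s_0]$ we have $F'\le-0.84\gamma$, and so
$$\nabla^2G(u)\preceq-\gamma I\ \text{ if }\|u\|^2\le s_0,\qquad G(u)\le1-\tfrac1{60}\ \text{ if }\|u\|^2\ge s_0. \tag{10}$$

**The actual well.** The loss has the Fourier representation
$$1-\ell(y,u)=\frac1{2\pi}\int\frac{2(1-\cos\xi)}{\xi^2}\cos(\xi(y-u))\,d\xi .$$
With $\phi(p)=e^{-\|p\|^2/2}$, the product formula for cosines gives
$$\mathbb E_0\big[f_v^j\cos(\xi(y-x^Tw))\big]=\tfrac18\sum_{\pm}\hat\varphi(\xi\pm\omega_j/r)\,\phi(\xi w\pm\omega_jv).$$
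The two signs contribute equally to the integral over $\xi$. Substitute $u=w/r-v$ and $t=r\xi-\omega_j$ to obtain
$$\mathcal L_v(w)=\mathcal L_0(w)-K_1r^2\tilde G(u),\qquad \tilde G(u)=\sum_j\beta_j\,\mathbb E_t\,\phi\big(\omega_ju+t(u+v)\big). \tag{11}$$
In the $j$th term, $t$ follows the probability distribution on $[-rb,rb]$ obtained by normalizing the integrand of $A_j$. Setting $t=0$ gives exactly $G$.

Let $\|v\|\le2$ and $p=\omega_ju+t(u+v)$. Then $u+v=(p+\omega_jv)/(\omega_j+t)$, so $\|u+v\|\le\|p\|+4$. The first three derivatives of $\phi$ have operator norm at most $C(1+\|p\|^3)\phi(p)$. Hence the derivative in $t$ of $\phi(p)$ is at most $C$ in absolute value. Its Hessian in $u$ is $(\omega_j+t)^2\nabla^2\phi(p)$, whose derivative in $t$ has norm at most $C\omega^2$.

We have $8^krb=c_22^{-k}$ and $\omega^2=2k\gamma$. A small absolute $c_2$ therefore ensures
$$|\tilde G-G|\le\tfrac1{300},\qquad \|\nabla^2\tilde G-\nabla^2G\|\le\gamma/2\qquad\text{everywhere.} \tag{12}$$

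**Quadratic growth.** Let $\mathcal B$ be the ball of radius $r\sqrt{s_0}\le r/20$ around $rv$. It lies in the interior of $\mathcal W$. By (9)–(12), on $\mathcal B$ we have
$$\nabla^2\mathcal L_v\succeq(K_1\gamma/2-C_1)I\succeq2c_1I.$$

Since $\mathcal L_0$ is even, $\mathcal L_0(rv)-\mathcal L_0(0)\le2C_1r^2$. So for $w\in\mathcal W$ outside the interior of $\mathcal B$,
$$\mathcal L_v(w)-\mathcal L_v(rv)\ge c_1\|w\|^2-2C_1r^2+K_1r^2/100=c_1(\|w\|^2+r^2).$$
Thus $w^*$ lies in the interior of $\mathcal B$, the gradient vanishes there, and $\|w^*\|\le3r$.

The lower bound in (1) holds with $\alpha=c_1/18$. Inside $\mathcal B$ this follows from strong convexity. Outside, it follows from $\|w-w^*\|^2\le18(\|w\|^2+r^2)$. The upper bound holds for an absolute $K$, because $\|\nabla^2\mathcal L_v\|\le C_1+37K_1\gamma\le C\kappa$ on $\mathcal W$. ∎

### Proof of Lemma 3

Write $\mathcal Fh(\xi)=\int h(v)e^{-2\pi i\xi^Tv}dv$. The sharp Hausdorff–Young inequality [2] states that, for $q\ge2$ and $1/p+1/q=1$,
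$$\|\mathcal Fh\|_q\le\big(p^{1/p}/q^{1/q}\big)^{d/2}\|h\|_p .$$

Let $h$ be $g$ times the density of $\mu$. Then $\|h\|_1\le1$, so
$$\|h\|_p^q\le\|h\|_\infty\le e^d(d/2\pi)^{d/2}.$$
Also $p^{q/p}\le e$. Put $H_j(x)=\mathbb E_\mu\,g(v)e^{-i\omega_jx^Tv}=\mathcal Fh(\omega_jx/2\pi)$. The density of $x$ is at most $(2\pi)^{-d/2}$, and hence
$$\mathbb E|H_j(x)|^q\le(2\pi)^{-d/2}\Big(\frac{2\pi}{\omega_j}\Big)^d\Big(\frac eq\Big)^{d/2}e^d\Big(\frac d{2\pi}\Big)^{d/2}=e^d\Big(\frac{ed}{q\omega_j^2}\Big)^{d/2}.$$

Take $q=d/(9\log N)$, which is at least 2 by (3). The right side is at most $e^{-3d}$. Markov's inequality gives $\Pr[|H_j(x)|>N^{-9}]\le e^{-2d}$.

Since $\sum_j|a_j|\le1$, we have $|\mathbb E_\mu\,gf_v(z)|\le\max_j|H_j(x)|$. A union bound over the $k\le d$ frequencies finishes the proof. ∎

### Two Lemmas for Theorem 4

We work under the hypotheses of Theorem 4, with $\tau=M^{-3}$. Because $C_0$ is large, every fixed power of $M$ that appears below is at most $e^{d/1000}$.

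Let $\mathsf P$ be the joint law of $v$ and the data. Let $\mathsf R$ be the law under which $v\sim\mu$ and the data are drawn from $P_0$ independently of $v$. For a set $U$ of data indices, write
$$X_U=\sum_{j\in U}f_v(z_j),\qquad \Lambda_U=\prod_{j\in U}(1+\varepsilon f_v(z_j))\le e^{\varepsilon X_U}.$$

Both lemmas use the following *filter*. Its inputs are a function $g$ of $v$ with $0\le g\le e^{d/2}$, a number $\theta$ with $|\theta|\le1/2$, and a set $U$. Let $a=\mathbb E_\mu g$. Start with $h\equiv1$, and call $v$ *active* while $h(v)\le e^{d/4}$. Process the points of $U$ in order.

- If $|\mathbb E_\mu[g\,h\,\mathbf 1_{\rm active}\,f_v(z_j)]|>2(1+a)\tau$, *reject* $z_j$.
- Otherwise *accept* it, and multiply $h(v)$ by $1+\theta f_v(z_j)$ for every active $v$.

**Lemma 8.** *At all times, $\mathbb E_\mu\,gh\le a+(1+a)M^{-2}$. If $g$ is fixed and the points are i.i.d. from $P_0$, then the probability of at least $t$ rejections is at most $\binom{|U|}te^{-dt}$.*

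*Proof.* Each accepted point changes $\mathbb E_\mu\,gh$ by at most $(1+a)\tau$, and there are at most $M$ points. This proves the first claim.

Consequently the function $gh\mathbf 1_{\rm active}/(2+2a)$ has mean at most 1 and is bounded by $e^d$. By Definition 2, each point is rejected with conditional probability at most $e^{-d}$ given the earlier points. Take a union bound over sets of $t$ points. ∎

**Lemma 9.** *If $U$ is any function of the data, then $\mathsf R\big[|X_U|>2\sqrt{d|U|}\,\big]\le e^{-d/5}$.*

*Proof.* For every set of $u\ge d$ indices and both signs, run the filter with $g\equiv1$ and $\theta=\pm\sqrt{d/(4u)}$. By Lemma 8, the probability that some run rejects more than a quarter of its points is at most
$$\sum_{u\ge d}2M^u2^ue^{-du/4}\le e^{-d}.$$
Fix data for which this does not happen, and fix a sign.

In any run, $\mathbb E_\mu h\le2$. So outside a set of $\mu$-measure $2e^{-d/4}$, the vector $v$ stays active to the end. For such $v$, the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
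$$d/4\ge\log h(v)\ge\theta X_{\rm accepted}-\theta^2u .$$
That is, $\pm X_{\rm accepted}\le\sqrt{du}$.

Apply this to $U$, then to its rejected points, and so on. Stop at a set of size $u<d$, whose sum is at most $u\le\sqrt{du}$ in absolute value. The sizes shrink by a factor of at least 4 each time, so $\pm X_U\le2\sqrt{d|U|}$. Over both signs, the exceptional vectors have measure at most $4(1+\log M)e^{-d/4}$. Adding $e^{-d}$ gives the claim. ∎

### Proof of Theorem 4

Set $\Delta=d/100$, $s=\Delta/8$, and $T=4B/d+1$. Choose $c_0$ small enough that
$$\bar n\varepsilon^2\le\Delta/4,\qquad 2\varepsilon\sqrt{d\max\{\bar n,T\}}<s.$$
By Lemma 9, every data-dependent set $U$ with $|U|\le\max\{\bar n,T\}$ satisfies
$$\mathsf R\big[|\varepsilon X_U|\ge s\big]\le e^{-20\Delta}. \tag{13}$$

Let $I_i$ be the indices held by machine $i$, and let $Z_i$ be its data. The datasets that produce a given transcript $\pi$ form a product set $\prod_i\mathcal Z_i(\pi)$. Hence the $Z_i$ are independent given $(v,\pi)$, under both $\mathsf R$ and $\mathsf P$. Define
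$$\lambda_i(v,\pi)=\mathbb E_{\mathsf R}[\Lambda_{I_i}\mid v,\pi],\qquad B_i(\pi)=-\log\mathsf R[Z_i\in\mathcal Z_i(\pi)].$$
Then $\Lambda=\prod_i\lambda_i$ and $\sum_iB_i=-\log\mathsf R(\pi)$.

Given $(v,\pi)$, the law of $Z_i$ under $\mathsf P$ has density $\Lambda_{I_i}/\lambda_i$ with respect to its law under $\mathsf R$. It follows that
$$\mathbb E_{\mathsf P}\lambda_i^{-1}=\mathbb E_{\mathsf P}\Lambda_{I_i}^{-1}=1,\qquad \mathbb E_{\mathsf P}\lambda_i\le\mathbb E_{\mathsf P}\Lambda_{I_i}\le(1+\varepsilon^2)^{\bar n}\le e^{\Delta/4}. \tag{14}$$

Let $E$ be the event, determined by $(v,\pi)$, that
$$e^\Delta<\Lambda\le e^{3\Delta},\qquad \lambda_i\ge e^{-\Delta}\text{ for all }i,\qquad \mathsf R(\pi)\ge2^{-B}e^{-4\Delta}.$$
Steps 1–3 show that $\mathsf P(E)\le M^{-2}$ for every protocol with at most $B$ bits. Step 4 deduces the theorem.

**Step 1: Selecting the points.** Suppose that $\mathsf P(E)>M^{-2}$, and let $\mathsf Q=\mathsf P(\cdot\mid E)$. With respect to $\mathsf R$, the $\mathsf Q$-law of $(v,\pi)$ has density
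$$\rho=\mathbf 1_E\,\Lambda/\mathsf P(E)\le e^{4\Delta}.$$
The $\mathsf Q$-law of $(v,\pi,Z_i)$ has density $\rho\Lambda_{I_i}/\lambda_i$.

By (14), $\mathsf Q[\Lambda_{I_i}>e^\Delta]\le M^2e^{-3\Delta/4}\le e^{-\Delta/2}$. So every event $D$ determined by $(v,\pi,Z_i)$ satisfies
$$\mathsf Q(D)\le e^{6\Delta}\,\mathsf R(D)+e^{-\Delta/2}. \tag{15}$$

Put $t_i=\lfloor4B_i/d\rfloor$. If $\mathsf Q(\pi)>0$, then $\sum_it_i\le T$. In that case, let $J_i=J_i(\pi,Z_i)$ maximize
$$\mathbb E_{\mathsf Q}[X_J\mid\pi,Z_i]\qquad\text{over }J\subseteq I_i,\ |J|\le t_i .$$
If $\mathsf Q(\pi)=0$, let $J_i=\emptyset$. Write $[\,\cdot\,]_s$ for clipping to $[-s,s]$, and define
$$\xi_i=[\varepsilon X_{J_i}]_s,\qquad Y_i(v,\pi)=\mathbb E_{\mathsf R}[e^{2\xi_i}\mid v,\pi].$$

**Step 2: The selected points control each machine.** We prove
$$\mathbb E_{\mathsf Q}\log\lambda_i\le\mathbb E_{\mathsf Q}\log Y_i+1/M. \tag{16}$$

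Fix $\pi$. For each $J\subseteq I_i$ with $|J|\le t_i$, run the filter on $I_i\setminus J$ with $\theta=\varepsilon$ and
$$g(v)=\rho(v,\pi)\exp\big(2[\varepsilon X_J]_s\big)/Y_i(v,\pi)\le e^{4\Delta+4s}\le e^{d/2}.$$
For fixed $\pi$ and $J$, this function depends on $Z_i$ only through the points in $J$.

First draw $Z_i$ from the null distribution without conditioning on $\pi$. By Lemma 8, the probability that some run rejects more than $t_i$ points is at most
$$(\bar n+1)^{t_i}\,\bar n^{t_i+1}e^{-d(t_i+1)}\le e^{-d(t_i+1)/2}.$$
Conditioning on $Z_i\in\mathcal Z_i(\pi)$ multiplies this by at most $e^{B_i}\le e^{d(t_i+1)/4}$. The conditional probability is therefore at most $e^{-d/4}$.

From now on, use the run with $J=J_i$, and let $J'$ be its rejected set. Let $D$ be the event that all three of the following hold:

- $|J'|\le t_i$;
- $|\varepsilon X_{J_i}|<s$;
- $\varepsilon X_U<s$ for every initial segment $U$ of the accepted points.

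These sets are functions of the data alone. So (13) gives
$$\mathsf R(D^c)\le e^{-d/4}+(\bar n+1)e^{-20\Delta}\le e^{-10\Delta},$$
and (15) gives $\mathsf Q(D^c)\le2e^{-\Delta/2}$.

On $D$, the vector $v$ stays active and $\xi_i$ is not clipped. Hence
$$gh=\frac{\rho\,e^{2\varepsilon X_{J_i}}}{Y_i}\cdot\frac{\Lambda_{I_i}}{\Lambda_{J_i}\Lambda_{J'}}\ge\frac{\rho\Lambda_{I_i}}{\lambda_i}\,e^{V},\qquad V=\log\frac{\lambda_i}{Y_i}+\varepsilon X_{J_i}-\varepsilon X_{J''}.$$
Here $J''=J'$ if $|J'|\le t_i$, and $J''=\emptyset$ otherwise.

The definition of $Y_i$ gives $\mathbb E_{\mathsf R}\,g=\mathbb E_{\mathsf R}\,\rho=1$. Average the first claim of Lemma 8 over the null data to get
$$\mathbb E_{\mathsf Q}[\mathbf 1_De^V]\le\mathbb E_{\mathsf R}\,gh\le1+2M^{-2}.$$
We always have $V\le e^V-1$ and $V\le3M$. Therefore
$$\mathbb E_{\mathsf Q}V\le2M^{-2}+(3M+1)\,\mathsf Q(D^c)\le1/M.$$

Finally, $J''$ is a function of $(\pi,Z_i)$ with at most $t_i$ elements. The maximality of $J_i$ gives $\mathbb E_{\mathsf Q}X_{J''}\le\mathbb E_{\mathsf Q}X_{J_i}$. This proves (16).

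**Step 3: The selected points reveal little.** Let $p(v,\pi)$ be the $\mathsf R$-probability, given $(v,\pi)$, that some interval of consecutive machines has $|\varepsilon\sum_iX_{J_i}|\ge s$. The sets $J_i$ have total size at most $T$. So (13) gives $\mathbb E_{\mathsf R}\,p\le M^2e^{-20\Delta}$. Since $\rho\le e^{4\Delta}$, we obtain
$$\mathsf Q[p>e^{-\Delta}]\le e^{-\Delta}.$$

Fix $(v,\pi)$ with $p\le e^{-\Delta}$. Under $\mathsf R$, the $\xi_i$ are then independent, and we use the blocking argument of Hoffmann-Jørgensen [9]. Scan the machines in order, and close a block whenever the sum of its $\xi_i$ reaches $s$. A closed block has sum less than $2s$. The last, unfinished block has sum less than $s$.

Every closed block contains an interval of the kind counted by $p$. If some term was clipped, that term is such an interval. Otherwise the whole block is one. By independence, the probability of closing at least $l$ blocks is at most $p^l$. Thus
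$$\prod_iY_i=\mathbb E_{\mathsf R}\big[e^{2\sum_i\xi_i}\mid v,\pi\big]\le\sum_{l\ge0}p^le^{2(2l+1)s}\le2e^{\Delta/4}.$$

For all other $(v,\pi)$ we have $\sum_i\log Y_i\le M$. Summing (16) over the machines now gives
$$\Delta<\mathbb E_{\mathsf Q}\log\Lambda\le1+\Delta/4+\log2+Me^{-\Delta}.$$
This is false for large $\Delta$. Hence $\mathsf P(E)\le M^{-2}$.

**Step 4: The first crossing.** Before any bit is written, $\Lambda=1$. Each bit changes only the writer's factor $\lambda_i$. Consider the protocol truncated after any fixed number of bits. By (14),
$$\mathsf P\big[\text{some }\lambda_i\notin[e^{-\Delta},e^\Delta]\big]\le2Me^{-3\Delta/4}.$$
Since there are at most $2^B$ transcripts,
$$\mathsf P\big[\Lambda\le e^{3\Delta}\text{ and }\mathsf R(\pi)<2^{-B}e^{-4\Delta}\big]\le e^{-\Delta}.$$

Suppose neither event occurs at any time. Then each bit multiplies $\Lambda$ by at most $e^{2\Delta}$. So at the first time that $\Lambda>e^\Delta$, the event $E$ holds for the truncated protocol. A union bound over the at most $M$ times gives
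$$\mathsf P[\Lambda>e^\Delta]\le M\big(M^{-2}+2Me^{-3\Delta/4}+e^{-\Delta}\big)\le2/M. \qquad ∎$$

### Proof of Theorem 5

Use the distributions (7) with $\varepsilon^2=c_3d/n_{\rm eff}$, for a small absolute constant $c_3$. Since $n_{\rm eff}\ge d$, Lemma 2 applies. By (4), $r=c\,\varepsilon/(128^k\log N)$ for an absolute $c$. Because $2\log128<10$, we can choose the constant in the theorem so that $\delta\le r/10$.

We first reduce (a) to a statement about subspaces. Fix a $1/10$-net of the ball of radius 3 with at most $61^d$ points. At the end of the protocol, let the master write the net point nearest to $\hat w/r$. This takes $6d$ more bits. Let $S$ be the span of that point.

Say that the protocol *succeeds* if $\|\hat w-w^*\|<\delta$ in case (a), or if $\operatorname{dist}(w^*,S)<\delta$ in case (b). By Lemma 2, success under $P_v$ with $\|v\|\le2$ implies $\operatorname{dist}(v,S)\le1/4$ in both cases.

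Draw $v\sim\mu=\mathcal N(0,I/d)$ and condition on all random coins. We claim that
$$\mathsf P[\Lambda>e^{d/100}]\le1/40.$$
If $B\le Nd$, this follows from Lemma 3 and Theorem 4 with $M=N^3$ and $\bar n=n+n_0$, because $\bar n+(B+6d)/d\le7n_{\rm eff}$. If $B>Nd$, then $n_{\rm eff}\ge N$ and there are at most $2N$ points. Jensen's inequality gives
$$\mathbb E_{\mathsf P}\Lambda=\mathbb E_{\mathsf R}\Lambda^2\le(1+\varepsilon^2)^{2N}\le e^{d/200},$$
and the claim follows from Markov's inequality.

Under $\mathsf R$, the subspace $S$ is independent of $v$. Given $S$, the variable $d\cdot\operatorname{dist}(v,S)^2$ is chi-squared with at least $d/2$ degrees of freedom. A Chernoff bound gives
$$\mathsf R[\operatorname{dist}(v,S)\le1/4]\le e^{d/4}9^{-d/4}\le e^{-d/4}.$$
Consequently
$$\mathsf P[\operatorname{dist}(v,S)\le1/4]\le1/40+e^{d/100-d/4}\le1/20 .$$

Average over the coins. Since $\mu(\|v\|\le2)\ge3/4$, some $v$ with $\|v\|\le2$ has success probability at most $1/15$. Its distribution belongs to $\mathcal P_\kappa$ by Lemma 2. ∎

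### Proof of Corollary 7

For (a), Theorem 5(a) forces $n_{\rm eff}\ge cN/(A\log^3N)$. The assumption on $m$ makes $n+n_0\le2n$ at most half of this quantity. So $B/d$ is at least the other half.

For (b), the span does not depend on any second-round data. Apply Theorem 5(b) with $n_0=0$ and $B=mdp$. Since $m\le d\le n$, we have $n_{\rm eff}\le n+mp\le2pn$. ∎
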